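# The Exact Price of Stationarity for Minimax Regret in Reward-uncertain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The nondominated policies of a Markov decision process with imprecise rewards (IRMDP) can be computed before the start state is known, but a minimax regret policy cannot. We ask how close a single policy can come to minimax regret from all start states at once. For stationary policies we determine the worst-case ratio exactly, for every shape of reward polytope and every discount factor: it is one plus the Minkowski asymmetry of the polytope. It is attained by one deterministic nondominated policy, the one optimal for the center of the polytope, and no randomized stationary policy has a better guarantee. The ratio is 2 even if only one reward is uncertain, and $d+1$ for a $d$-dimensional simplex. The lower bound uses a compactness argument and gives no bound on instance size. It persists, as the discount $\gamma$ tends to 1, when only the worst start states are compared; for a fixed simplex the deficit is $\Theta(\sqrt{1-\gamma})$. Finally, on simplices, drawing one nondominated policy at random achieves $(d+2)/2$, which is optimal among lotteries over stationary policies.

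## Introduction

A Markov decision process (MDP) with a known reward has a stationary policy that is optimal from every state. Such a policy can be handed to a user without asking where the process will begin. When the reward is only known to lie in a polytope, *minimax regret* is a standard criterion for choosing a policy (Regan and Boutilier 2009; Xu and Mannor 2009), and it is defined relative to a start distribution.

Regan and Boutilier (2010) divide the computation in two. The set $\Gamma$ of *nondominated policies*, those optimal for some feasible reward, is generated offline, and it is the same for all strictly positive start distributions. A linear program then finds the minimax regret solution for the given start distribution. That solution can be represented as a lottery over $\Gamma$ (their LP-ND1, due to Xu and Mannor) or as one randomized stationary policy (their LP-ND2). It is natural to ask whether the second step can also be done without knowing the start state, what this costs, and whether the two representations remain interchangeable.

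Exact independence of the start state is known to be rare. Regret minimization is not dynamically consistent (Halpern and Leung 2016), and Osogami and Morimura (2012) study which objectives are. For compact convex sets of transition models, Benyamine et al. (2026) show that uniformly optimal stationary policies exist for all rewards and discounts only under the $s$-rectangularity condition of Wiesemann, Kuhn, and Rustem (2013). These results do not say how large the loss must be.

The closest quantitative work we know concerns one-step problems. Christodoulou, Koutsoupias, and Kovács (2010) show that if each task must be split among $n$ machines without regard to the other tasks, the best makespan ratio is $(n+1)/2$. A related example appears in oblivious routing (Azar et al. 2004). In our terms this is a one-step MDP with $n$ reward scenarios. In the other direction, optimizing for a midpoint reward is a 2-approximation for intervals (Kasperski and Zieliński 2006), and optimizing for the average is an $n$-approximation for $n$ scenarios (Aissi, Bazgan, and Vanderpooten 2009). This leaves a gap between $3/2$ and $2$ for a single interval, and between $(n+1)/2$ and $n$ for $n$ scenarios.

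We close this gap, with a different answer for each representation. There are three contributions. First, for every reward polytope, no stationary policy has a better worst-case ratio than the nondominated policy that is optimal at the polytope's center. Second, we show that the same ratio emerges as $\gamma\to1$ under a weaker requirement, which compares only the worst start states, and we find the rate of convergence for simplices. Third, we show that on simplices a simple lottery over $\Gamma$ achieves the one-step ratio $(n+1)/2$ in every MDP, and hence has a strictly better guarantee than any stationary policy.

## Background

We first fix notation and recall the upper bound that our main result matches.

### Imprecise Reward MDPs

An IRMDP consists of finite state and action sets, transition probabilities $P_{sa}$, a discount $\gamma\in(0,1)$, and a polytope $\mathcal R$ of feasible reward functions. Available actions may vary with the state. Rewards may have either sign, since adding a constant to all of them changes no regret.

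Let $Q\subset\mathbb R^d$, $d\ge1$, be a full-dimensional polytope. An IRMDP has *shape* $Q$ if $\mathcal R$ is the image of $Q$ under an injective affine map. We then identify rewards with points $x\in Q$. Independent reward intervals give a box, and mixtures of $d+1$ affinely independent scenarios give a simplex.

Let $V^\pi(\beta,x)$ be the expected discounted reward of policy $\pi$ from start distribution $\beta$, and let $V(\beta,x)=\max_\pi V^\pi(\beta,x)$. Max regret and minimax regret are

$$MR(\pi,\beta)=\max_{x\in Q}\,\big[V(\beta,x)-V^\pi(\beta,x)\big],\qquad MMR(\beta)=\min_\pi MR(\pi,\beta).$$

We write $s$ for the start distribution concentrated at $s$. Regret is convex in $x$, so it is maximized at a vertex. For fixed $\beta$, every history-dependent policy has the same occupancy frequencies as some randomized stationary policy (Puterman 1994), so the minimum may be taken over either class. A deterministic stationary policy is *nondominated* if it is optimal from all states for some $x\in Q$.

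### Start-independent Policies

*Stationary* policies may randomize, with probabilities that depend only on the current state. A *lottery* draws one stationary policy, independently of the start state, and follows it forever. Its value is the expectation over the draw. A stationary policy or lottery $\pi$ is **$K$-competitive** if

$$MR(\pi,s)\le K\cdot MMR(s)\quad\text{for all states } s,$$

and **weakly $K$-competitive** if

$$\max_s MR(\pi,s)\le K\cdot\max_s MMR(s).$$

The first condition implies the second. The left side of the second is the usual sup-norm loss of a policy, in the worst case over rewards. Let $\rho(Q,\gamma)$ be the infimum of those $K$ for which every IRMDP of shape $Q$ and discount $\gamma$ has a weakly $K$-competitive stationary policy.

### The Center of the Reward Set

For each facet $j=1,\dots,m$ of $Q$, let $\ell_j$ be the affine function that vanishes on that facet and has maximum 1 on $Q$. Define

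$$\frac1\kappa=\max_{x\in Q}\min_j\ell_j(x),$$

and let the *center* $x^\circ$ be a maximizer. Both can be found with $m+1$ linear programs. The number $\kappa-1$ is the *Minkowski asymmetry* of $Q$. We have $2\le\kappa\le d+1$, with $\kappa=2$ for centrally symmetric sets and $\kappa=d+1$ for simplices (Grünbaum 1963). Thus bound queries on individual rewards keep $\kappa=2$ for a box, while one linear constraint that cuts the box down to a corner raises $\kappa$ to $d+1$.

By the minimax theorem, there is a probability vector $w$ with

$$\sum_j w_j\ell_j(x)\le 1/\kappa\qquad\text{for all }x\in Q.\tag{1}$$

Let $\pi^\circ$ be a nondominated policy that is optimal from all states for $x^\circ$. The following is the midpoint argument of the literature cited above, stated for a general polytope.

**Observation 1.** *For every $\beta$, $MR(\pi^\circ,\beta)\le\kappa\cdot MMR(\beta)$.*

*Proof.* Let $\pi^*$ attain $M=MMR(\beta)$, and put $g(x)=M+V^{\pi^*}(\beta,x)-V^{\pi^\circ}(\beta,x)$. This affine function is at least the regret of $\pi^\circ$, so it is nonnegative on $Q$. Also $g(x^\circ)\le M$. For $x\in Q$, the point $x'=x^\circ-(x-x^\circ)/(\kappa-1)$ satisfies $\ell_j(x')\ge0$ for all $j$, so it lies in $Q$. The inequality $g(x')\ge0$ rearranges to $g(x)\le\kappa g(x^\circ)\le \kappa M$. ∎

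## The Limits of Stationary Policies

The policy $\pi^\circ$ does not hedge at all. A randomized stationary policy could use the whole MDP and the whole of $\Gamma$ to balance its risks, and in one-step problems with finitely many scenarios this helps. Our main result is that in the worst case it does not.

**Theorem 1.** *Let $Q$ be any polytope of dimension $d\ge1$, and let $\gamma\in(0,1)$.*

*(a) For every $K<\kappa$, some IRMDP of shape $Q$ and discount $\gamma$ has no $K$-competitive stationary policy.*

*(b) We have*
$$\frac1\kappa\le\frac1{\rho(Q,\gamma)}\le\frac1\kappa+6\sqrt{1-\gamma}.$$

The proof places all small-regret instances inside one infinite MDP and studies the upper envelope of a supposedly good policy's costs. Near each of several extreme rewards, it is easy to build an action whose cost reaches the envelope. We show that such an action can be modified to reach the envelope at the center, while a decision maker who knows the start state pays almost nothing extra. Averaging these actions then produces a state above the envelope.

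### Cost Models

In a *cost model*, each state-action pair has a cost that is an affine, nonnegative function on $Q$, and reward is minus cost. There is an absorbing state $\bot$ of zero cost. Write $z^\pi_s(x)$ for the expected discounted cost of $\pi$ from $s$. It is affine and nonnegative on $Q$.

Given $L>0$, the *exits* of a state are $m$ extra actions; the $j$th costs $L\ell_j$ and leads to $\bot$. The exit costs determine $x$, so a cost model with exits has shape $Q$. Every vertex of $Q$ lies on a facet, so at every vertex some exit is free. Whenever each state has a zero-cost policy at each vertex, regret equals cost at the vertices and is at most cost elsewhere. Hence

$$MR(\pi,s)=\max_{x\in Q}z_s^\pi(x).\tag{2}$$

### A Universal MDP

Fix $K>0$, $\gamma$, and an integer $N\ge2$, and set $L=N\kappa(K+1)$.

An *option* over a set of states is a pair $o=(c_o,P_o)$, where $c_o$ is a nonnegative affine cost and $P_o$ is a finitely supported distribution on that set. An ordered pair $(o,o')$ of options defines a new state, whose actions are $o$, $o'$, and the exits. This state is *admissible* if some policy started there has cost at most 1 throughout $Q$.

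Let $\mathcal U_0=\{\bot\}$. Obtain $\mathcal U_{i+1}$ from $\mathcal U_i$ by adding all admissible pairs of options over $\mathcal U_i$, and put $\mathcal U=\bigcup_i\mathcal U_i$. Each state has finitely many descendants. A *piece* of $\mathcal U$ is a finite subset, other than $\{\bot\}$, that is closed under transitions. Every piece is an IRMDP of shape $Q$ that is acyclic apart from $\bot$. By (2), it has $MMR(s)\le1$ at all states.

**Lemma 1.** *Suppose every piece has a stationary policy whose cost is at most $K$ from all its states, throughout $Q$. Then*
$$\frac1K\le\frac1\kappa+\frac3N+(2N-1)(1-\gamma).$$

*Proof.* The stationary policies on $\mathcal U$ form a product of simplices, which is compact. The condition "$z_s^\pi\le K$ on $Q$" is closed, because it depends continuously on finitely many coordinates. By hypothesis, any finitely many of these conditions can be met. So one stationary policy $\pi$ on $\mathcal U$ meets them all. Write $z_s=z_s^\pi$, and define the envelope

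$$h(x)=\sup_{s\in\mathcal U}z_s(x).$$

It is convex, and $0\le h\le K$ on $Q$.

We attach two affine functions to an option $o$. The first is its cost when $\pi$ is followed afterwards:

$$q_o=c_o+\gamma\sum_sP_o(s)\,z_s.$$

The second, $y_o$, is the cost of taking $o$ and then the first option of every later state. Both are linear under mixtures of options. If $y_o\le1$ on $Q$, then $(o,o)$ is admissible. At any state $s=(o,o')$ of $\mathcal U$, the function $z_s$ is a convex combination of $q_o$, $q_{o'}$, and the exit costs.

Fix $\eta>0$ and put $e=(1-\gamma)K+\eta$.

**Claim.** *For each facet $j$ there is an option $o_j$ over $\mathcal U$ with*

$$q_{o_j}(x^\circ)\ge\gamma h(x^\circ),\qquad y_{o_j}\le\frac{N}{N-1}K\ell_j+\frac{2K}{N}+2(N-1)e\quad\text{on }Q.\tag{3}$$

Choose $p\in Q$ with $\ell_j(p)=1$. For $k=0,\dots,N$, let $x_k=p+\frac kN(x^\circ-p)$ and $h_k=h(x_k)$. For $k\ge1$ we have $\ell_i(x_k)\ge1/(N\kappa)$ for all $i$, so every exit costs at least $K+1$ at $x_k$.

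We construct options $o^1,\dots,o^N$ such that

$$q_{o^k}(x_k)\ge\gamma h_k.\tag{4}$$

The option $o^1$ costs $\frac N{N-1}K\ell_j$ and leads to $\bot$. Since $\ell_j(x_1)\ge1-1/N$, its cost at $x_1$ is at least $K$, so (4) holds.

Given $o^k$ with $k<N$, choose $s_k\in\mathcal U$ with $z_{s_k}(x_k)\ge h_k-\eta$. Let $t_k$ be the state whose first option is $o^k$ and whose second option moves to $s_k$ at no cost. The second option makes $t_k$ admissible, so $t_k\in\mathcal U$ and $z_{t_k}\le h$.

At $x_k$, *every* action of $t_k$ has value at least $\gamma h_k-\eta\ge h_k-e$. However $\pi$ randomizes, we therefore have $z_{t_k}(x_k)\ge h_k-e$. Since $z_{t_k}$ is affine,

$$z_{t_k}(x_{k+1})=2z_{t_k}(x_k)-z_{t_k}(x_{k-1})\ge2h_k-2e-h_{k-1}=h_{k+1}-b_k,$$

where

$$b_k=(h_{k+1}-2h_k+h_{k-1})+2e.$$

Convexity of $h$ gives $b_k\ge0$. Let $o^{k+1}$ have constant cost $b_k$ and lead to $t_k$. Then

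$$q_{o^{k+1}}(x_{k+1})\ge b_k+\gamma(h_{k+1}-b_k)\ge\gamma h_{k+1},$$

which is (4). Moreover $y_{o^{k+1}}=b_k+\gamma y_{o^k}\le b_k+y_{o^k}$.

The second differences of $h$ telescope:

$$\sum_{k=1}^{N-1}b_k=(h_N-h_{N-1})-(h_1-h_0)+2(N-1)e.$$

Each $z_s$ is affine with values in $[0,K]$ on the segment from $p$ to $x^\circ$. It therefore changes by at most $K/N$ between consecutive points $x_k$, and so does $h$. The sum is thus at most $2K/N+2(N-1)e$, and $o_j=o^N$ satisfies (3). This proves the claim.

Now let $o$ be the mixture $\sum_jw_jo_j$ of costs and transitions, with $w$ from (1), and add the constant $e$ to its cost. Then

$$q_o(x^\circ)\ge\gamma h(x^\circ)+(1-\gamma)K+\eta>h(x^\circ).$$

Every exit also costs more than $h(x^\circ)$ at $x^\circ$. If the state $(o,o)$ were admissible, it would belong to $\mathcal U$ and its cost under $\pi$ would exceed the envelope. So it is not admissible, and $y_o>1$ somewhere on $Q$. By (1) and (3),

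$$1<\frac{N}{N-1}\cdot\frac K\kappa+\frac{2K}N+(2N-1)e.$$

Let $\eta\to0$ and divide by $K$. The lemma follows because $\kappa\ge2$ and $N\ge2$ give $\frac1{\kappa(N-1)}\le\frac1N$. ∎

### Proof of Theorem 1

Take $N=\lceil(1-\gamma)^{-1/2}\rceil$, which is at least 2. Then $3/N+(2N-1)(1-\gamma)\le6\sqrt{1-\gamma}$. A weakly $K$-competitive policy on a piece has cost at most $K$, so Lemma 1 gives the second inequality of (b). The first is Observation 1.

For (a), we may assume $K>0$. Choose $\gamma_0<1$ with $1/K>1/\kappa+6\sqrt{1-\gamma_0}$. By Lemma 1, there is a piece with discount $\gamma_0$ in which every stationary policy has max regret greater than $K$ at some state, although $MMR(s)\le1$ everywhere.

We convert this piece to discount $\gamma$. Let $\tau(s)$ be the length of the longest path from $s$ to $\bot$. Multiply all costs at $s$ by $\gamma^{\tau(s)}$. For $t\ne\bot$, replace $P_{sa}(t)$ by

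$$\gamma_0\,\gamma^{\tau(s)-\tau(t)-1}P_{sa}(t).$$

This is at most $P_{sa}(t)$, and we send the remaining probability to $\bot$. By induction on $\tau$, the cost of every stationary policy from $s$ is multiplied by $\gamma^{\tau(s)}$. Equation (2) still holds, so $MR(\pi,s)$ and $MMR(s)$ are multiplied by the same factor. No stationary policy is $K$-competitive. ∎

### Interval Rewards

In the instances above, many rewards depend on the same parameter $x$. This is not essential.

**Corollary 1.** *Theorem 1 holds for IRMDPs in which only $d$ reward entries are uncertain, and these range over a scaled copy of $Q$. In particular, for every $\gamma$, the best competitive ratio of stationary policies under independent interval rewards is exactly 2, even with one uncertain reward.*

*Proof.* Take an instance with discount $\gamma'<\gamma$ and rewards $r_0(s,a)+\phi(s,a)\cdot x$. Adding one vector to every $\phi(s,a)$ changes no regret, so assume $\phi\ge0$. Choose $C>0$ with $\|\phi(s,a)\|_1\le C$ for all $s,a$.

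Add an absorbing state $g_0$ of zero reward. Also add states $g_1,\dots,g_d$, where $g_i$ has one action, of reward $Cx_i/(\gamma-\gamma')$, leading to $g_0$. Give each old pair $(s,a)$ the known reward $r_0(s,a)$. It makes its old transition with probability $\gamma'/\gamma$, moves to $g_i$ with probability $(1-\gamma'/\gamma)\phi_i(s,a)/C$, and otherwise moves to $g_0$.

With discount $\gamma$, every stationary policy has its old values at the old states, and zero regret at the new ones. This gives (a), and letting $\gamma'\uparrow\gamma$ gives (b). ∎

By (2), the lower bounds also apply when the criterion is worst-case nonnegative cost rather than regret. For example, in an MDP with $n\ge2$ nonnegative cost functions, no stationary policy can be guaranteed to approximate the min-max cost from all states within a factor below $n$.

## The Effect of Discounting

Theorem 1(b) leaves room for a stationary policy to gain about $\sqrt{1-\gamma}$ in the weak sense. For simplices, including a single interval, a gain of this order is always available.

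**Theorem 2.** *If $Q$ is a simplex with $n=d+1$ vertices, then for every $\gamma\in(0,1)$,*

$$n-6n^2\sqrt{1-\gamma}\;\le\;\rho(Q,\gamma)\;\le\;n-\frac n{400}\sqrt{1-\gamma}.$$

The lower bound follows from Theorem 1(b). For the upper bound, we construct a convex set of regret vectors for each state, and show that some stationary policy stays inside all of these sets. We have not optimized the constants.

### Regret as a Vector Cost

Let $p_1,\dots,p_n$ be the vertices, and define $c(s,a)\in\mathbb R^n_{\ge0}$ by

$$c_j(s,a)=V(s,p_j)-r_{p_j}(s,a)-\gamma\sum_tP_{sa}(t)V(t,p_j).$$

By telescoping, the expected discounted sum of these costs is the vector $z^\pi_\beta$ of regrets at the vertices. Thus $MR(\pi,\beta)=\|z^\pi_\beta\|_\infty$. For $\theta\in\mathbb R^n_{\ge0}$, put $W_\beta(\theta)=\min_\pi\theta\cdot z^\pi_\beta$. Then

$$0\le W_\beta(\theta)\le\|\theta\|_1\,MMR(\beta).\tag{5}$$

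For $\theta\neq 0$, any policy that is optimal from all states for the reward $\sum_j\theta_jp_j/\|\theta\|_1$ attains this minimum for every $\beta$. In particular, $\pi^\circ$ attains it at $\theta=\mathbf 1$.

### Proof of Theorem 2

If $\max_sMMR(s)=0$, use $\pi^\circ$. Otherwise scale the rewards so that this maximum is 1, and put $\delta=\sqrt{1-\gamma}/100$.

*Step 1: restricting the actions.* Call $s$ *low* if $W_s(\mathbf1)\le n/4$. At low states, permit only the action of $\pi^\circ$. Let $\hat W_s$ denote $W_s$ in the restricted MDP, so that $\hat W_s(\mathbf 1)=W_s(\mathbf 1)\le n$. For $\theta,\theta'\in[1-\delta,1]^n$,

$$\hat W_s(\theta)\le W_s(\theta)+\delta n/4,\tag{6}$$

$$|\hat W_s(\theta)-\hat W_s(\theta')|\le2n\,\|\theta-\theta'\|_\infty.\tag{7}$$

For (6), follow a policy optimal for $\theta$ until the first low state $t$, and follow $\pi^\circ$ afterwards. The loss at $t$ is at most $W_t(\mathbf1)-W_t(\theta)\le\delta W_t(\mathbf1)\le\delta n/4$. For (7), note that a regret vector attaining $\hat W_s(\theta)$ or $\hat W_s(\theta')$ has 1-norm at most $n/(1-\delta)\le2n$.

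*Step 2: the target sets.* Let $U$ be the set of nonnegative Euclidean unit vectors in $\mathbb R^n$. For $u\in U$, define

$$\theta_j(u)=1-\delta+\delta u_j^2,\qquad\psi(u)=\frac n8\,(\|u\|_1-1),\qquad G_s(u)=\hat W_s(\theta(u))+\psi(u).$$

Here $\psi\ge0$. Also $\theta(u)\ge u$, because $\theta_j(u)-u_j=(1-u_j)(1-\delta(1+u_j))$. The sets

$$Z_s=\{z\ge0:\ u\cdot z\le G_s(u)\text{ for all }u\in U\}$$

are nonempty, compact and convex. Taking $u$ to be a coordinate vector and using (5) and (6), every $z\in Z_s$ satisfies

$$\|z\|_\infty\le n-(n-1)\delta+\delta n/4\le n(1-\delta/4).$$

It therefore suffices to find a stationary policy with $z^\pi_s\in Z_s$ for all $s$.

*Step 3: one backup stays in the target.* Suppose $z_t\in Z_t$ for all $t$. Fix $s$, and for each permitted action put $q_a=c(s,a)+\gamma\sum_tP_{sa}(t)z_t$. We show that some mixture of the $q_a$ lies in $Z_s$.

For each $u\in U$, an action $a$ that is optimal for $\theta(u)$ in the restricted MDP satisfies

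$$u\cdot q_a\le\hat W_s(\theta(u))+\gamma\psi(u).\tag{8}$$

This uses $u\le\theta(u)$ and $c\ge0$. If $s$ is low, one action serves for all $u$ and we are done.

Suppose that $s$ is not low and that no mixture lies in $Z_s$. By the minimax theorem, there is a random $u\in U$ such that $\mathbb E[u]\cdot q_a>\mathbb E\,G_s(u)$ for all $a$. Write $\mathbb E[u]=\lambda v$ with $v\in U$, and put

$$D^2=\mathbb E\|u-v\|_2^2=2(1-\lambda),\qquad\omega=\hat W_s(\theta(v)).$$

Apply (8) at $v$, and use $\mathbb E\,\psi(u)=\lambda\psi(v)-\frac n8(1-\lambda)$. This gives

$$\omega-\mathbb E\,\hat W_s(\theta(u))>\frac{D^2}2\Big(\omega-\frac n8\Big)+(1-\gamma)\lambda\psi(v).\tag{9}$$

We bound both sides in terms of $\mu=\max_jv_j\sqrt{1-v_j^2}$, which is at most $1/2$.

For the right side, $\omega\ge(1-\delta)n/4$ because $s$ is not low. Next, $\|v\|_1\ge v_j+\sqrt{1-v_j^2}$ for each $j$, so $\|v\|_1\ge\sqrt{1+2\mu}\ge1+\mu^2$. Also $\lambda\|v\|_1=\mathbb E\|u\|_1\ge1$. Hence

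$$\lambda\psi(v)\ge\frac n8\cdot\frac{\mu^2}{1+\mu^2}\ge\frac{n\mu^2}{10}.$$

The right side of (9) is therefore at least $0.06\,nD^2+0.1\,(1-\gamma)n\mu^2$.

For the left side, write $u_j=\cos\xi$ and $v_j=\cos\zeta$ with $\xi,\zeta\in[0,\pi/2]$. The angle between $u$ and $v$ lies between $|\xi-\zeta|$ and $\pi/2$, so $|\sin(\xi-\zeta)|\le\|u-v\|_2$. Since $|\sin(\xi+\zeta)|\le\sin2\zeta+|\sin(\xi-\zeta)|$,

$$|u_j^2-v_j^2|=|\sin(\xi+\zeta)\sin(\xi-\zeta)|\le2\mu\|u-v\|_2+\|u-v\|_2^2.$$

By (7), the left side of (9) is at most $2\delta n(2\mu D+D^2)$.

As $2\delta\le0.02$, inequality (9) now yields

$$0.04\sqrt{1-\gamma}\,\mu D>0.04\,D^2+0.1\,(1-\gamma)\mu^2\ge0.12\sqrt{1-\gamma}\,\mu D,$$

a contradiction.

*Step 4: a fixed point.* Map $(z_t)_t\in\prod_tZ_t$ to the set $\prod_s\big(Z_s\cap\operatorname{conv}\{q_a\}\big)$, with the $q_a$ computed at $s$. This correspondence has a closed graph and convex values, and its values are nonempty by Step 3. Kakutani's theorem gives a fixed point. The corresponding mixtures define a stationary policy whose evaluation equations are solved by that point. Its regret vectors therefore lie in the sets $Z_s$. ∎

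## Lotteries over Nondominated Policies

For a fixed start distribution, any lottery can be replaced by a stationary policy with the same occupancy frequencies. The replacement depends on the start distribution, however, so lotteries escape Theorem 1.

For a simplex with vertices $p_1,\dots,p_n$, consider the following *uniform lottery*. Draw $\theta$ uniformly from $[0,1]^n$. Then follow a nondominated policy $\pi_\theta$ that is optimal from all states for the reward $\sum_j\theta_jp_j/\|\theta\|_1$, breaking ties by a fixed order. Sampling it requires solving one MDP.

**Theorem 3.** *Let $\gamma\in(0,1)$.*

*(a) In every IRMDP whose shape is a $d$-dimensional simplex, the uniform lottery has max regret at most $\frac{d+2}2\,MMR(\beta)$ for every $\beta$.*

*(b) For every shape $Q$ and every $K<\kappa/2$, some IRMDP of that shape and discount $\gamma$ has no $K$-competitive lottery. The same holds for $K<\frac{d+2}2$ if $Q$ is a simplex, and for $K<2-\frac1d$ if $Q$ is a box. These instances have $O(m^2)$ states.*

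The upper bound uses uniform perturbation over a cube, as in Kalai and Vempala (2005). The first lower-bound instance adapts the pair construction of Azar et al. (2004) and Christodoulou, Koutsoupias, and Kovács (2010).

*Proof of (a).* The function $W_\beta$ is a minimum of finitely many linear functions. Wherever it is differentiable, its gradient is $z_\beta^{\pi_\theta}$. Integrating first over $\theta_j$ and then using (5), the lottery's regret at $p_j$ is

$$\mathbb E\,\frac{\partial W_\beta}{\partial\theta_j}=\mathbb E\big[W_\beta(\theta)|_{\theta_j=1}-W_\beta(\theta)|_{\theta_j=0}\big]\le\Big(1+\frac{n-1}2\Big)MMR(\beta).$$

Since $n=d+1$, this is the stated bound. ∎

*Proof of (b).* We use cost models satisfying (2), with $L$ large. For each unordered pair of facets $\{i,j\}$, allowing $i=j$, create a state $t_{ij}$. It has exits, and actions of cost $\ell_i$ and $\ell_j$ leading to $\bot$ (a single action if $i=j$). For each $i$, create a state $s_i$ whose only action is free and moves to $t_{ij}$ with probability $w_j$. From $s_i$, choosing $\ell_j$ at each $t_{ij}$ shows that $MMR(s_i)\le\gamma/\kappa$, by (1).

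Suppose a lottery is $K$-competitive. Let $a_{ij}$ be its probability of choosing the action of cost $\ell_i$ at $t_{ij}$, and let $e_{ij}$ be its probability of exiting there. Evaluate its cost from $s_i$ at $x^\circ$, and at a point where $\ell_i=1$. This gives

$$\sum_jw_je_{ij}\le K/L,\qquad\sum_jw_ja_{ij}\le K/\kappa.$$

We have $a_{ij}+a_{ji}=1-e_{ij}$ for $i\ne j$, and $a_{ii}=1-e_{ii}$. Averaging over $i$ with weights $w_i$,

$$\frac K\kappa\ge\sum_{i,j}w_iw_ja_{ij}\ge\frac{1+\sum_iw_i^2}2-\frac KL.$$

For large $L$ this excludes $K<\kappa/2$. For a simplex, $\kappa=n$ and $w_i=1/n$, so it excludes $K<(n+1)/2$.

For the box $[0,1]^d$, create a state $t$ with actions of cost $x_1,\dots,x_d$, and states $t_i$ with one action of cost $1-x_i$. These actions lead to $\bot$, and all these states have exits. State $s_i$ moves at no cost to $t$ or $t_i$ with equal probability, so $MMR(s_i)\le\gamma/2$.

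Evaluating at the center shows that the exit probabilities of a $K$-competitive lottery at $t$ and $t_i$ sum to at most $2K/L$. Choose $i$ so that the action of cost $x_i$ has probability at most $1/d$ at $t$. At the point with $x_i=0$ and all other coordinates 1, the cost from $s_i$ is at least $\frac\gamma2(2-\frac1d-\frac{2K}L)$. For large $L$ this excludes $K<2-1/d$. ∎

With one uncertain reward, then, the best ratio is exactly 2 for stationary policies and exactly $3/2$ for lotteries. With $n$ affinely independent scenarios, the ratios are $n$ and $(n+1)/2$. In all these cases the optimal guarantee is attained using nondominated policies alone.

## Conclusion

We determined how well a stationary policy can approximate minimax regret when the start state is unknown. For every shape of reward polytope, the worst-case ratio is one plus its Minkowski asymmetry, and the nondominated policy at its center attains it. For simplices, we also found the order of the gain that discounting allows under the sup-norm criterion, and the exact ratio for lotteries. The two representations of a minimax regret policy, equivalent for a fixed start distribution, differ by a factor approaching two once that distribution is withheld.

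Several questions remain. The instances behind Theorem 1 come from compactness, and we do not know how many states are needed to approach $\kappa$; the explicit instances of Theorem 3 reach only $\kappa/2$ in general. For polytopes other than simplices, we have placed the best lottery ratio between $\kappa/2$ and $\kappa$ without determining it. The rate at which $\rho(Q,\gamma)$ approaches $\kappa$ is also open for such polytopes, including boxes of dimension two or more.
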